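\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cyl}{\operatorname{Cyl}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{One Spare Latent Dimension:\\ Polynomial Size Autoencoders and the Necessity of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU autoencoder learns a data manifold exactly when its encoder embeds the manifold in the latent space and its decoder inverts the embedding. Even for an $m$-dimensional disk with $N$ simplices, $m\ge5$, it is known that the size needed at latent dimension $m$ has no computable bound.

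We show that one spare latent dimension removes this obstacle. For $m\ge4$, every triangulated $m$-disk of bounded degree has an exact autoencoder with latent dimension $m+1$ and polynomially many neurons. The same holds for manifolds with the homology of a point. The proof gives polynomial versions of Stallings--Zeeman engulfing and of Kervaire's plus construction.

We further show that these networks have to be deep. For $m\ge6$ there are disks for which every encoder with latent dimension $m+1$ has $2^{\Omega(N)}$ linear pieces. Polynomial size then requires depth $\Omega(N/\log N)$, whichever latent representation is chosen.
\end{abstract}

\section{Introduction}

Autoencoders describe high dimensional data by a few latent coordinates. Their design involves three choices: the latent dimension, the number of neurons and the depth. A geometric theory of deep learning should explain how the data constrain these choices.

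Lei, Luo, Yau and Gu \cite{LLYG} model the data as a manifold $\Sigma$, and the encoder as a piecewise linear (PL) map that is a homeomorphism on $\Sigma$. They ask how to measure the difficulty of encoding $\Sigma$, and which networks can do it. Their basic case is a disk, which may be the whole data manifold or one chart of it. They obtain a necessary condition by counting linear pieces. We look for a sufficient one: if an $m$-disk is given by $N$ simplices, does it have an autoencoder of size polynomial in $N$?

\paragraph*{Latent Dimension} With $2m+1$ latent coordinates, a generic linear map is an encoder. With $m$ coordinates an encoder exists, but for $m\ge5$ no computable function of $N$ bounds its size \cite{MTW,FK}. We show that the entire drop from non-computable to polynomial takes place between $m$ and $m+1$.

\paragraph*{Depth} The encoders we construct compose polynomially many simple homeomorphisms, so they may have exponentially many linear pieces. We show that this is unavoidable. The reconstruction target is the identity, the data manifold is a disk with few simplices, and the network may choose any latent representation. The narrow latent space alone forces it to be deep.

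\subsection{Contributions}
For triangulated $m$-manifolds of bounded degree with the homology of a point, and $m\ge4$, this work constructs exact autoencoders with latent dimension $m+1$ and size $O(N^{c(m)})$, independent of the ambient dimension (Theorem~\ref{thm:main}). For $m\ge5$ this latent dimension is optimal. The main step is a quantitative form of the generalized Poincar\'e theorem (Theorem~\ref{thm:poincare}). For $m\ge6$, the work also gives disks whose encoders of latent dimension $m+1$, depth $L$ and size $s$ all satisfy $L\log(s+1)=\Omega(N)$ (Theorem~\ref{thm:depth}).

\subsection{Organization}
Section~\ref{sec:previous} reviews related work. Section~\ref{sec:structure} sets up PL topology with polynomial bounds. Section~\ref{sec:capability} constructs the autoencoder, and Section~\ref{sec:difficulty} treats the lower bounds.

\section{Previous Works}\label{sec:previous}

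\paragraph*{Topology of Autoencoders} Topological obstructions to autoencoding are studied in \cite{SCL,Batson}. Kvalheim and Sontag \cite{KvS} avoid them by giving up reconstruction on a set of arbitrarily low measure. We require reconstruction everywhere. The rectified linear complexity of a manifold in \cite{LLYG} counts linear charts. For a polyhedron it is at most the number of vertices whenever it is finite, so it does not detect the growth studied here.

\paragraph*{Complexity of Embeddings} Novikov proved that high dimensional spheres cannot be recognized algorithmically. Nabutovsky \cite{Nab} derived non-computable geometric bounds from this. Matou\v{s}ek, Tancer and Wagner \cite{MTW} did so for PL embeddings, including those of general complexes in codimension one. Freedman and Krushkal \cite{FK} bounded the number of pieces needed to embed $k$-complexes in $\R^{2k}$. Their exponential lower bound uses telescopes of degree two maps. We use such telescopes for upper bounds as well.

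\paragraph*{Quantitative Topology} Polynomial and nearly linear bounds for null-cobordisms appear in \cite{CDMW,MW}. We borrow the method of finitely many local models from \cite{FW,CDMW}. Pontryagin classes are used to bound numbers of simplices from below in \cite{MW}. The qualitative ingredients of our construction are classical: engulfing is due to Stallings \cite{Stallings} and Zeeman \cite{Zeeman}, and killing a perfect fundamental group without changing homology is due to Kervaire \cite{Kervaire}. We know of no earlier polynomial bound for the resulting embeddings.

\paragraph*{Depth Separation} Deep ReLU networks can have exponentially many linear regions \cite{Montufar}. This leads to separations for prescribed functions \cite{Telgarsky} and for the Betti numbers of decision regions \cite{EG}. Our lower bound applies to every injective map on the data at once.

\section{Manifold Structure}\label{sec:structure}

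\subsection{Concepts and Notations}

Complexes are finite, maps are PL, subdivisions are linear and homology is integral, unless stated otherwise. We write $I=[0,1]$, $K^{(r)}$ for the $r$-skeleton and $\sd K$ for the barycentric subdivision. An abstract complex is placed in Euclidean space by its barycentric coordinates. See \cite{RS} for background.

\begin{definition}[Data Manifold]
The class $\mathcal{M}(m,\Delta,N)$ consists of the compact PL $m$-manifolds $\Sigma$ that are acyclic (have the homology of a point), are triangulated by at most $N$ simplices with at most $\Delta$ at each vertex, and are linearly embedded in some $\R^D$.
\end{definition}

\begin{definition}[Autoencoder]
A ReLU network alternates affine maps, with real weights, and the coordinatewise map $\max\{0,\cdot\}$. Its size is the number of hidden neurons, and its depth is the number of hidden layers. An encoder with latent dimension $d$ is a network $\varphi:\R^D\to\R^d$ that is injective on $\Sigma$. An exact autoencoder is a pair of networks with $\psi\circ\varphi=\mathrm{id}$ on $\Sigma$.
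\end{definition}

\begin{definition}[Small Objects and Programs]
A map has at most $p$ pieces if its domain has a subdivision with at most $p$ simplices, each mapped affinely into a simplex of the target (or into Euclidean space). A number is \emph{small} if it is at most $C(m,\Delta)N^{c(m)}$. A complex is small if it has a small number of simplices and dimension bounded in terms of $m$. A map between small complexes is small if its number of pieces is, and an integer vector is small if its $\ell^1$ norm is. A \emph{program} is a composition of a small number of small maps.
\end{definition}

The word small never refers to distances. A statement with small hypotheses and a small conclusion asserts a polynomial bound for the output in terms of the inputs.

A $k$-simplex is cut by $h$ hyperplanes into $O(h^k)$ convex cells. Hence a small number of small subdivisions or subpolyhedra have a small common triangulation, and a small map becomes simplicial after small subdivisions. Images, preimages, products, inverses of embeddings and composites of two small maps are small. We may iterate these operations only boundedly often. In particular, a program need not be a small map.

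We often use the following \emph{layers}. Let $A$ be a full subcomplex of a small complex, and let $t$ be the simplexwise linear function that is $0$ on $A$ and $1$ at the other vertices. Cutting along $t=a$ gives the same combinatorial cell complex for every $a\in(0,1)$. For $a<b<1$, the layer $\{a\le t\le b\}$ is combinatorially $\{t=a\}\times I$. Barycentric subdivision therefore provides small maps that move one level to another, reflect a layer, or retract it to one end. Their bounds do not depend on $a$ and $b$.

\begin{lemma}\label{lem:network}
A program between linearly embedded small complexes is the restriction of a ReLU network of small size.
\end{lemma}
\begin{proof}
Sizes add under composition, so consider one small map. After passing to affine hulls, both ambient dimensions are small. Let $f$ be one output coordinate, equal to the affine function $f_\sigma$ on each piece $\sigma$. Describe $\sigma$ by a small system of affine inequalities $l_i\le0$, and put $d_\sigma=\sum_i\max\{0,l_i\}$. The distance to $\sigma$ is at most a constant times $d_\sigma$, and $f$ is Lipschitz. So $f=\max_\sigma(f_\sigma-Md_\sigma)$ on its domain when $M$ is large. This formula is a network of small size.
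\end{proof}

\subsection{Collapses}

An elementary collapse of a complex of convex cells removes a cell $\sigma$ together with a facet $\tau$, the \emph{free face}, that lies in no other cell. Its inverse is an expansion. We write $P\searrow Q$ if some \emph{small} subdivision of $P$ collapses to $Q$, and call $P$ collapsible if $Q$ can be a point. In a sequence of expansions, those with free faces of dimension at most $j$ can be moved to the front, keeping the order of the others. This is because they depend only on one another.

\begin{lemma}\label{lem:cut}
Cutting a cell complex along the zero set of a function that is affine on each cell replaces each elementary collapse by a block of consecutive collapses. So does barycentric subdivision.
\end{lemma}
\begin{proof}
Use the superscripts $+,-,0$ for the parts of a cut cell. If $\sigma$ is not cut, nothing changes. If both $\sigma$ and $\tau$ are cut, remove $(\sigma^+,\tau^+)$, $(\sigma^-,\tau^-)$ and $(\sigma^0,\tau^0)$. If only $\sigma$ is cut and $\tau\subset\sigma^+$, remove $(\sigma^+,\tau)$ and $(\sigma^-,\sigma^0)$.

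In the cone $\sd\sigma$, first collapse away the simplices containing the barycenter of $\tau$. What remains is a cone over the subdivided ball $\partial\sigma\setminus\inte\tau$. This ball is shellable \cite{BM}, hence collapsible, so the cone collapses onto it.
\end{proof}

Cutting by all the relevant hyperplanes at once gives two consequences. The subdivision realizing $P\searrow Q$ can refine any given small subdivision. Also, a chain $P_0\searrow\dots\searrow P_k$ of small length implies $P_0\searrow P_k$.

For a small map $g:P\to Q$, let $\Cyl(g)$ be the simplicial mapping cylinder \cite{Cohen} of a simplicial subdivision of $g$, with a collar $P\times I$ added at the free end. It is small, and contains $P$ as a full subcomplex and a subdivision of $Q$. For every subcomplex $P_0\subset P$,
\[
\Cyl(g)\searrow\Cyl(g|_{P_0})\searrow Q .
\]
There is a small retraction $\pi:\Cyl(g)\to Q$, a homotopy equivalence extending $g$. There is also a small homotopy from the inclusion of $P$ to $g$, whose tracks $\pi$ sends to points. If $f:P\to X$ and $f':Q\to X$ are small, a small homotopy from $f$ to $f'g$, placed on the collar, extends both to a small map on $\Cyl(g)$.

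\subsection{General Position}

\begin{definition}[Rectified Manifold]
A closed connected triangulated $n$-manifold is \emph{rectified} if each closed vertex star has a simplexwise linear embedding in $\R^n$.
\end{definition}

These charts form a linear rectifiable atlas in the sense of \cite{LLYG}. The property passes to subdivisions. If the interiors of a small number of subpolyhedra cover the manifold, and each has a small embedding in $\R^n$, then a small subdivision is rectified.

\begin{lemma}\label{lem:generic}
Let $X$ be a small rectified $n$-manifold and $f:C\to X$ a small map, with $\dim C\le k<n$. A small homotopy, staying arbitrarily close to $f$, leads to a small map $f'$ with the following properties.
\begin{enumerate}
\item[(i)] Its image misses a prescribed subpolyhedron of dimension less than $n-k$.
\item[(ii)] A small number of hyperplanes cut $C$ into a cell complex $\mathcal P$, each cell of which $f'$ maps affinely and injectively into a simplex of $\sd X$. The pairs $x\ne x'$ with $f'(x)=f'(x')$ form a set of dimension at most $2k-n$. Those with $x\in\mathcal P^{(k-1)}$ form a set of dimension at most $2k-n-1$.
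\item[(iii)] If $f$ is the inclusion $K\subset X$ on a subcomplex $K$ of $C$, then $f'|_K$ extends to a small homeomorphism of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Color the vertices of $\sd X$ by the dimensions $0,\dots,n$ of their simplices. Open stars of the same color are disjoint. For a vertex $v$ with barycentric coordinate $\lambda_v$, put $\beta_v=\eta\max\{0,\lambda_v-1/(2n+2)\}$. Choose $\eta>0$ so that each $\beta_v$, read in a chart for the star of $v$ and extended by zero, is $\frac12$-Lipschitz for the maximum norm. For $b\in\R^n$, the formula
\[
y_i\longmapsto y_i+\max\{-\beta_v(y),\min\{b_i,\beta_v(y)\}\}
\]
defines a homeomorphism supported in the open star, bi-Lipschitz uniformly in $b$. Apply it with the same $b$ in all stars of one color, and compose over the $n+1$ colors. This gives a small map
\[
F:X\times B\to X,\qquad B=[-\varepsilon,\varepsilon]^{n(n+1)},\qquad F(y,0)=y .
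\]
Every $y$ has some $\lambda_v(y)\ge1/(n+1)$. For $\varepsilon$ close to zero, the parameter block of that color acts on the current point by translation. So each set $\{b:F(y,b)=z\}$ has codimension at least $n$ in $B$.

Put $f'(x)=F(f(x),a(x))$, where $a:C\to B$ is simplexwise linear with generic vertex values close to zero. Interpolating from $0$ to $a$ on a triangulation of $C\times I$ gives the homotopy. Cut $C\times B$ by a small number of hyperplanes so that $F(f(x),b)$ maps each cell affinely into a simplex of $\sd X$. Their pullbacks under $x\mapsto(x,a(x))$ define $\mathcal P$.

For $x\ne x'$, the linear map $a\mapsto(a(x),a(x'))$ has full rank. So the semialgebraic set of triples $(x,x',a)$ with $x\ne x'$ and $f'(x)=f'(x')$ has dimension at most $2k-n$ plus the number of parameters. Its generic fiber has dimension at most $2k-n$. The condition $x\in\mathcal P^{(k-1)}$ confines $(x,a(x))$ to a fixed set of dimension $k+\dim B-1$, and lowers the count by one. Within a $j$-simplex of $C$ the count gives $2j-n<j$, so $f'$ is injective on cells. This proves (ii). The same count with one point proves (i).

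For (iii), extend $a|_K$ to $\tilde a$ on a small triangulation of $X$, by zero at the vertices outside $K$. The Lipschitz constant of $\tilde a$ tends to zero with $a$. Hence $y\mapsto F(y,\tilde a(y))$ is injective, and it is onto by invariance of domain.
\end{proof}

\section{Learning Capability}\label{sec:capability}

\subsection{Main Ideas}

Two things can make a disk hard to encode. Its loops may bound only disks with a non-computable number of pieces, and its cycles may bound only chains with exponential coefficients.

The spare dimension deals with the loops. We place $\Sigma$ in a homology $(m+1)$-sphere $X$ in which loops contract at polynomial cost.

Depth deals with the cycles. Repeatedly halving an exponential chain gives a short sequence of small cycles, each homologous to twice the next. We turn this sequence into a small collapsible complex, which takes the place of a null-homotopy. Each of its expansions becomes one small homeomorphism of $X$. Composing these carries all of $\Sigma$ into a single simplex of $X$, whose affine coordinates are the latent code.

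\subsection{Compressed Homotopies}

The halving in the next lemma is familiar from integer programming; compare \cite{JR}.

\begin{lemma}\label{lem:halving}
Let $M$ be an integer matrix with small dimensions and entries, and let $b$ be a small vector in its integer column span. There are small vectors $b=b_0,b_1,\dots,b_\ell=0$, with $\ell\ge1$ small, such that $b_j-2b_{j+1}=M\epsilon_j$ and $\epsilon_j$ has entries in $\{0,\pm1\}$.
\end{lemma}
\begin{proof}
The system $Mx_0=b$ has an integer solution of polynomial bit length \cite[Ch.~5]{Schrijver}. Obtain $x_{j+1}$ by rounding $x_j/2$ toward zero, and put $b_j=Mx_j$. If $\|M\|$ is the sum of the absolute values of the entries, then $\|b_{j+1}\|_1\le(\|b_j\|_1+\|M\|)/2$.
\end{proof}

For a complex $Z$, write $Z^+=Z\cup\cone(Z^{(1)})$, with apex $o$.

\begin{lemma}\label{lem:telescope}
Let $Z$ be small, let $r\ge2$, and let $B\subset Z^+$ be a subcomplex containing $Z^{(r-1)}\cup\cone(Z^{(1)})$. Suppose an $r$-simplex $\sigma$ of $Z$ is zero in $H_r(Z,Z\cap B)$. Then there are a small pair $(T,S)\supset(\sigma,\partial\sigma)$ with $T\searrow S$, and a small map $(T,S)\to(Z^+,B)$ extending the inclusion of $\sigma$.
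\end{lemma}
\begin{proof}
As in the definition of $\pi_r(Z^+,B,o)$, consider maps $(I^r,\partial I^r,J)\to(Z^+,B,o)$, where $J$ is the union of all facets except $x_r=0$. They are concatenated along $x_1$.

Let $F\subset Z$ be generated by one or two simplices. The complex $F^+\cap B$ is simply connected, since its $1$-skeleton lies in the cone. The pair $(F^+,F^+\cap B)$ is $(r-1)$-connected. By the Hurewicz theorem,
\begin{equation}\label{eq:hurewicz}
\pi_r(F^+,F^+\cap B,o)\cong H_r(F,F\cap B).
\end{equation}
Order the vertices of $Z$. For every oriented $r$-simplex $\rho$, choose a \emph{letter}: a map into $(\rho^+,(\partial\rho)^+,o)$ representing $\rho$, copied from a fixed model on the standard simplex. A \emph{word} is a concatenation of letters, and determines an $r$-chain.

By (\ref{eq:hurewicz}), each of the following moves is realized by a homotopy within some $F^+$: exchanging two adjacent letters, cancelling two opposite letters, deleting the letter of a simplex in $B$, and deleting a word that spells the boundary of an $(r+1)$-simplex. There are finitely many ordered configurations, so we fix one PL homotopy for each. On a word of small length, a move or its inverse is a small homotopy, including the reparametrization of $x_1$. Numbers of pieces add when homotopies are concatenated.

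Let the columns of $M$ be the boundaries of the $(r+1)$-simplices of $Z$ and the $r$-simplices of $Z\cap B$. Apply Lemma~\ref{lem:halving} to $b=\sigma$, and let $\alpha_j$ be a shortest word with chain $b_j$. Inserting the columns specified by $\epsilon_j$, sorting and cancelling give a small homotopy between $\alpha_j$ and $\alpha_{j+1}\alpha_{j+1}$.

Fix a self-map $\mu$ of $(I^r,\partial I^r,J)$ that stretches the first and last thirds onto $I^r$ and sends the middle third into the ball $J$. We have obtained small homotopies of pairs
\[
\alpha_j\simeq\alpha_{j+1}\circ\mu,\qquad\alpha_\ell\equiv o .
\]
The inclusion of $\sigma$ is homotopic, by a fixed homotopy of pairs, to $\alpha_0\circ\mu_0$ for a fixed homeomorphism $\mu_0:\sigma\to I^r$. Let $T$ be $\Cyl(\mu_0)$ followed by $\ell$ copies of $\Cyl(\mu)$, glued end to end. Let $S$ consist of the cylinders of the boundary maps and the last cube. Collapsing the cylinders in order gives $T\searrow S$. The homotopies define the required map.
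\end{proof}

\begin{definition}[Quick Simple Connectivity]
A small connected complex $X$ is \emph{quickly simply connected} if the inclusion of $X^{(1)}$ extends to a small map on its cone. Equivalently, every small loop bounds a small disk.
\end{definition}

\begin{lemma}\label{lem:hull}
Let $X$ be quickly simply connected, with $H_i(X)=0$ for $2\le i\le r$. Every small map $f:K\to X$ with $\dim K\le r$ extends to a small map on a collapsible complex $C$ that contains $K$ as a full subcomplex and has dimension at most $r+1$.
\end{lemma}
\begin{proof}
For $r\le1$ take the cone on $K$. Let $r\ge2$. By induction, $f|_{K^{(r-1)}}$ extends over a collapsible $C_1$ of dimension at most $r$, which is a cone if $r=2$. Let $Z$ be the mapping cylinder of $K\cup C_1\to X$, with retraction $\pi:Z\to X$. Put
\[
B=C_1\cup Z^{(r-1)}\cup\cone(Z^{(1)})\subset Z^+ .
\]

We first extend $\pi$ over $Z^+$ so that $\pi|_B$ extends to a small map on a collapsible complex $\widehat B\supset B$. If $r=2$, take $\widehat B=\cone(C_1\cup Z^{(1)})$. Extend over $\cone(C_1)$ by retracting it to the cone $C_1$, and over the remaining cells by quick simple connectivity. If $r\ge3$, take any small extension over $Z^+$. The $r$-dimensional part of $B$ lies in $C_1$. The top dimensional collapses of $C_1$ therefore give $B\searrow B_0$ with $\dim B_0\le r-1$. By induction $\pi|_{B_0}$ extends over a collapsible $C_2$, and we take $\widehat B=B\cup_{B_0}C_2$.

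Since $H_r(Z)=0$ and $C_1$ is acyclic, $H_r(Z,C_1)=0$. Each $r$-simplex $\sigma$ of $K$ has its boundary in $C_1$, so Lemma~\ref{lem:telescope} applies to it. Let $(T,S)$ be the disjoint union of the resulting pairs. Then
\[
C':=T\cup_S\Cyl(S\to\widehat B)\ \searrow\ \Cyl(S\to\widehat B)\ \searrow\ \widehat B
\]
is collapsible. The maps $T\to Z^+\to X$ and $\widehat B\to X$ give a small map $C'\to X$.

Define $g:K\to C'$ as follows. Include $K^{(r-1)}$ in $\widehat B$. In each $r$-simplex $\sigma$, send a collar of $\partial\sigma$ along the tracks of the cylinder, and the rest onto $\sigma\subset T$. The composite $K\to C'\to X$ is $f$ preceded by the collapse of these collars. It is joined to $f$ by a small homotopy, so $f$ extends over the collapsible complex $\Cyl(g)$.

Finally, keep only the expansions of $\Cyl(g)$ whose free faces have dimension at most $r$. They build a collapsible complex of dimension at most $r+1$ containing a subdivision of $K$. Adding a collar $K\times I$ restores the triangulation of $K$. The recursion has bounded depth, so all bounds stay polynomial.
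\end{proof}

\subsection{Engulfing by Programs}

In this subsection $X$ is a small, rectified, quickly simply connected homology $n$-sphere, with $n\ge5$. An \emph{invertible program} is a composition of a small number of small homeomorphisms of $X$.

\begin{lemma}\label{lem:push}
Let $\sigma=v*\tau$ be a linear simplex inside a simplex of $\sd X$. Let $Q$ be a compact subpolyhedron with $\sigma\cap Q=v*\partial\tau$, and let $U\supset Q$ be open. There is a small homeomorphism $h$ with $Q\cup\sigma\subset h(U)$. Its bound does not depend on $Q$ or $U$.
\end{lemma}
\begin{proof}
Work in the chart of an open star containing $\sigma$. Let $b$ be the barycenter of $\tau$, and let $\Lambda$ be an affine subspace through $v$ and $b$ complementary to $\tau$. Choose a full dimensional simplex $\omega\subset\Lambda$ with vertex $v$ and with $b$ in its interior, whose facet opposite to $v$ lies within distance $\eta$ of $b$.

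A point of the polytope $\partial\tau*\omega$ has the form $(1-s)w+sy$, where $w\in v*\partial\tau$ and $y$ is in that facet. It is within $s\eta$ of $x=(1-s)w+sb\in\sigma$. Since $Q$ and $\sigma$ are polyhedra, there are $c,c'>0$ independent of $\eta$ with
\[
\operatorname{dist}(x,Q)\ge c\operatorname{dist}(x,\sigma\cap Q)\ge c's .
\]
For $\eta$ close to zero, the polytope thus lies in the chart and meets $Q$ only in $v*\partial\tau$, which is part of its boundary.

Choose $p\in(v,b)$ with $[v,p]*\partial\tau\subset U$. Move $p$ to $b$, fix the boundary of the polytope, and extend conically inside and by the identity outside. This has boundedly many pieces in the chart, fixes $Q$, and maps $[v,p]*\partial\tau$ onto $\sigma$.
\end{proof}

\begin{lemma}\label{lem:engulf}
Let $K\subset X$ be a small subpolyhedron of dimension $r\le n-3$, and let $U\subset X$ be open and nonempty. There is an invertible program $h$ with $K\subset h(U)$.
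\end{lemma}
\begin{proof}
For $r=0$, subdivide $\sd X$ so that $K$ and a point of $U$ are vertices. Apply Lemma~\ref{lem:push} along the edges of a spanning tree.

Let $r\ge1$. Lemma~\ref{lem:hull} extends the inclusion of $K$ over a complex $C$ of dimension at most $r+1$, which we subdivide so that it collapses simplicially to a vertex. Apply Lemma~\ref{lem:generic} with $k=r+1$, and call the result $f$. By (iii), it suffices to engulf $f(K)$.

By Lemma~\ref{lem:cut}, the cell complex $\mathcal P$ expands from a vertex. Call its $(r+1)$-cells \emph{top cells}. Cut $X$ by a small number of hyperplanes so that the image of every cell of $\mathcal P$ is a subcomplex. Pull these cuts back to $\mathcal P$ and subdivide barycentrically. Now $f$ is simplicial and injective on simplices, and each expansion of $\mathcal P$ has become a block of simplicial expansions.

Call two different simplices \emph{twins} if they have the same image. By (ii), twins have dimension at most $2r+2-n\le r-1$. Moreover, twins of dimension $r-1$ have their interiors in two different open top cells.

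Move the expansions with free faces of dimension at most $r-2$ to the front. They build a subcomplex $C_0$ of dimension at most $r-1$, and we engulf $f(C_0)$ by induction. Perform the other expansions in their original order. As in Stallings's argument, we discard an open top cell once its block is finished. Let $Q$ be the subcomplex that has been built and not discarded. We maintain that the current image of $U$ contains $f(Q)$.

Let the next expansion add $\sigma=v*\tau$, where $\dim\tau\ge r-1$. Then $v*\partial\tau\subset Q$, and $\sigma$ has no twin. If $\tau$ has no twin in $Q$, then $f(\sigma)\cap f(Q)=f(v*\partial\tau)$ and Lemma~\ref{lem:push} applies. Otherwise, each twin of $\tau$ in $Q$ lies in a top cell whose block has not begun. It therefore belongs to $C_0$ and is a maximal simplex of $Q$. Remove the interiors of these twins from $Q$ and apply Lemma~\ref{lem:push}. The twins are recovered, because their image is $f(\tau)$.

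Each expansion costs one small homeomorphism. At the end, $Q\supset\mathcal P^{(r)}\supset K$.
\end{proof}

\begin{theorem}[Polynomial Poincar\'e Theorem]\label{thm:poincare}
Let $X$ be a small, rectified, quickly simply connected homology $n$-sphere, with $n\ge5$. Every proper closed subset $\Sigma\subset X$ is carried into the interior of one $n$-simplex by an invertible program.
\end{theorem}
\begin{proof}
Let $U_1$ be an open $n$-simplex and $U_2=X\setminus\Sigma$. On $\sd X$, let $t$ be the layer function of $X^{(2)}$. Then $\{t=1\}$ is the dual $(n-3)$-skeleton. Lemma~\ref{lem:engulf} gives invertible programs $h_1,h_2$ and $\delta\in(0,1)$ with
\[
\{t\le\delta\}\subset h_1(U_1),\qquad\{t\ge1-\delta\}\subset h_2(U_2).
\]
A small homeomorphism $s$ takes $\{t\le\delta\}$ onto $\{t\le1-\delta\}$. Thus $sh_1(U_1)\cup h_2(U_2)=X$, and so $h_1^{-1}s^{-1}h_2(\Sigma)\subset U_1$.
\end{proof}

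\subsection{The Spare Dimension}

\begin{lemma}\label{lem:immersion}
Let $Y$ be a small PL homology $n$-sphere, $n\ge5$, with degree bounded in terms of $m$ and $\Delta$. Every $2$-dimensional subcomplex $K$ has a compact neighborhood with a small immersion in $\R^n$.
\end{lemma}
\begin{proof}
We use the PL immersion theorem \cite{HP} in its relative form. Let $K_0\subset K_1$ be subcomplexes of dimension less than $n$. Suppose the differential of a germ of immersion along $K_0$ extends to a trivialization of the tangent microbundle over $K_1$. Then the germ extends along $K_1$, in the homotopy class of that trivialization relative to $K_0$. Also, $\pi_0(PL_n)$ and $\pi_1(PL_n)$ have order two \cite[Essay~V]{KS}. Since $H^1(Y;\Z/2)=H^2(Y;\Z/2)=0$, the tangent microbundle has a trivialization over $K$.

Order the vertices of $Y$. The \emph{type} of a simplex is the ordered complex formed by the stars of its vertices, with the simplex marked. There are boundedly many types. We fix finite lists of germs as follows. For a vertex type, list one germ of each orientation. For an edge type with listed germs at its ends, list one extension in each relative homotopy class of trivializations; there are at most two classes. For a triangle type with compatible listed germs on its edges, list one extension if there is any.

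Choose listed germs on the vertices and edges of $K$ so that the differential over $K^{(1)}$ is homotopic to the given trivialization. Every triangle then admits an extension, hence a listed one. The germs glue to an immersion near $K$. Since they come from finite lists, they are all linear on one small subdivision, in which we make $K$ full. A thin layer neighborhood of $K$ has the required property.
\end{proof}

\begin{lemma}\label{lem:plus}
Let $m\ge4$ and $n=m+1$. Every $\Sigma\in\mathcal M(m,\Delta,N)$ has a small embedding in a small, rectified, quickly simply connected homology $n$-sphere.
\end{lemma}
\begin{proof}
The manifold $Y=\partial(\Sigma\times I^2)$ bounds an acyclic manifold, so it is a homology $n$-sphere. Its barycentric triangulation is small and has bounded degree. There are finitely many types of stars, so a small subdivision is rectified. Two corners of $I^2$ give disjoint copies $\Sigma_0,\Sigma_1\subset Y$ of $\Sigma$. Let $K$ be the $2$-skeleton of $\Sigma_1$.

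Every small loop in $Y$ has a small homotopy into $K$. Indeed, push it into the $1$-skeleton of the product cells, which lies in $\Sigma\times\partial I^2$. Separate its two components, and contract the second in $\{p\}\times I^2$ for a point $p\in\partial\Sigma$.

\emph{Step 1: an acyclic complex carrying all loops.} A spanning tree of $K$ gives a presentation with generators $x_i$ and one relator for each triangle. Since $H_1(K)=0$, the exponent vectors of the relators span the integer lattice. Apply Lemma~\ref{lem:halving} to the exponent vector of each $x_i$. Suppressing $i$, choose words $w_j$ of small length with exponent vectors $b_j$, where $w_0=x_i$ and $w_\ell=1$. Let $R_j$ be the product of relators specified by $\epsilon_j$. Then
\[
u_j=w_{j+1}^{-2}R_j^{-1}w_j
\]
is a word in the $x$'s with all exponent sums zero.

Form a new presentation. For each $i$, it has the generators $y_0=x_i,y_1,\dots,y_{\ell-1}$ and the relators $y_j^{-1}y_{j+1}^2u_j$ for $0\le j<\ell$, where $y_\ell=1$. Its exponent matrix is square and triangular with diagonal entries $-1$. So its presentation complex $A$ is small and acyclic. Under $y_j\mapsto w_j$, the relators become $w_j^{-1}R_j^{-1}w_j$, which bound small disks in $K$. This gives a small map $A\to K$ that realizes every generator $x_i$.

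By Lemma~\ref{lem:generic} and $n\ge5$, we can perturb this map to a small embedding $A\subset Y$ close to $K$. Every small loop in $Y$ now has a small homotopy into $A$.

\emph{Step 2: a second copy of its neighborhood.} Let $j$ be the immersion from Lemma~\ref{lem:immersion}. We may assume that its domain misses $\Sigma_0$ and contains $A$ in its interior. Put $j'=j+\lambda$, where $\lambda$ is a generic linear map, close to zero, from the ambient space of $Y$ to $\R^n$. Since $j$ is locally bi-Lipschitz, $j'$ is still an immersion. For $x\ne x'$ in $A$, the equation $j'(x)=j'(x')$ imposes $n>4$ independent conditions on $\lambda$. So $j'$ is injective on $A$, and hence near $A$. We regard it as an embedding into one simplex of the standard sphere $S^n$.

\emph{Step 3: the exchange.} Subdivide so that $A$ is full, and let $t$ be its layer function. Choose $\delta>0$ so that $j'$ embeds $\{t\le2\delta\}$. The set $R=\{t\le\delta\}$ is an acyclic regular neighborhood of $A$. Put
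\[
X_1=Y\setminus\inte R,\qquad X_2=S^n\setminus\inte j'(R).
\]
Both contain a copy of the layer $W=\{\delta\le t\le2\delta\}$. Glue them along $W$ by the reflection that exchanges its ends, and call the result $X$. The interiors of $X_1$ and $X_2$ cover $X$. So $X$ is a small closed manifold, it is rectified after a small subdivision, and it contains $\Sigma_0$. By duality, $X_1$ and $X_2$ are acyclic, and $W\simeq\partial R$ has the homology of $S^{n-1}$. By Mayer--Vietoris, $X$ is a homology sphere.

\emph{Step 4: contracting loops.} As $W$ is connected, a small loop in $X$ splits into a small number of small loops, each in $X_1$ or $X_2$. A small loop in $X_1$ is joined to a loop in $A$ by a small annulus in $Y$. Since $2+2<n$, Lemma~\ref{lem:generic} moves the annulus off $A$, while its first boundary loop stays away from $A$. Retracting a layer pushes the result into $X_1$, and its second boundary loop into $W\subset X_2$. A small loop in $X_2$ bounds a small disk in $S^n$. The same argument moves that disk off $j'(A)$ and into $X_2$. Hence $X$ is quickly simply connected.
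\end{proof}

\begin{theorem}[One Spare Dimension Suffices]\label{thm:main}
For every $m\ge4$ and $\Delta$, there are constants $c=c(m)$ and $C=C(m,\Delta)$ such that every $\Sigma\in\mathcal M(m,\Delta,N)$ has an exact ReLU autoencoder with latent dimension $m+1$ and size at most $CN^c$.
\end{theorem}
\begin{proof}
Let $\iota:\Sigma\to X$ be the embedding of Lemma~\ref{lem:plus}. By Theorem~\ref{thm:poincare}, an invertible program $h$ carries $\iota(\Sigma)$ into one $(m+1)$-simplex. Let $\kappa$ identify this simplex affinely with a simplex in $\R^{m+1}$. Put
\[
\varphi=\kappa\circ h\circ\iota,\qquad\psi=\iota^{-1}\circ h^{-1}\circ\kappa^{-1}.
\]
By Lemma~\ref{lem:network}, each of the six factors is computed on its domain by a network of small size.
\end{proof}

\section{Learning Difficulty}\label{sec:difficulty}

\subsection{The Latent Dimension}

For $m\ge5$ and large $\Delta$, Theorem~\ref{thm:main} fails at latent dimension $m$, even for disks and with any computable function in place of $CN^c$. This is a restatement of known work \cite{MTW}, \cite[\S2]{FK}. It is undecidable whether one of Novikov's homology spheres, minus an open simplex, embeds in $\R^m$, and those that do are disks. These spheres have triangulations with degree bounded in terms of $m$ \cite[\S1]{MW}, which can be found by search. A computable bound on the encoder would let us decide embeddability by Tarski's algorithm.

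\subsection{The Depth}

We build a disk in which a fixed tube is twisted exponentially many times. The twisting survives in one more dimension, where a signature measures it.

\begin{theorem}[Depth Is Necessary]\label{thm:depth}
For every $m\ge6$, there are $m$-disks $\Sigma_k$ of bounded degree with $N=\Theta(k)$ simplices such that every PL embedding $\Sigma_k\to\R^{m+1}$ has $2^{\Omega(N)}$ pieces. For any linear placement of $\Sigma_k$ in $\R^D$, an encoder with latent dimension $m+1$, depth $L$ and size $s$ satisfies
\[
L\log(s+1)=\Omega(N).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the disks.} Put $q=m-3\ge3$, and let $V=S^3\times B^q$ be a standard smooth tube inside the ball $B^m$. For an orientation preserving smooth embedding $f:V\to\R^m$, the derivative along the core defines $w(f)\in\pi_3(SO(m))=\Z$.

Join two parallel copies of the core by a thin tube, to get an embedded $3$-sphere of degree two in $V$. Its normal bundle is trivial, because $\pi_2(SO(q))=0$. So it is the core of an orientation preserving embedding $e:V\to\inte V$. The map $\pi_3(SO(3))\to\pi_3(SO(m))$ is nonzero, so we can choose the framing with $w(e)\ne0$. The chain rule gives $w(f\circ e)=2w(f)+w(e)$. Hence
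\[
w(e^k)=(2^k-1)\,w(e).
\]
Fix a smooth product triangulation of $V$. Extend the induced triangulations of $\partial V$ and $e(\partial V)$ over $B^m\setminus\inte V$ and over the shell $V\setminus\inte e(V)$ \cite[\S10]{Munkres}. The outer piece, the images of the shell under $e^0,\dots,e^{k-1}$, and $V_k=e^k(V)$ fill $B^m$. One barycentric subdivision gives a smooth triangulation $\Sigma_k$ of $B^m$. It is a PL disk of bounded degree with $\Theta(k)$ simplices.

Let $\varphi:\Sigma_k\to\R^{m+1}\subset S^{m+1}$ be an embedding with $p$ pieces. For the rest of the proof, small means polynomial in $p$.

\emph{Step 2: surgery.} By Brown's theorems \cite{Brown60,Brown62}, a PL submanifold of codimension one is topologically locally flat, a two-sided locally flat one is bicollared, and a bicollared sphere in $S^{m+1}$ bounds two balls. So the restriction of $\varphi$ to an interior ball containing $V$ extends to a topological homeomorphism of $S^{m+1}$.

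Triangulate $S^{m+1}$ with $\varphi(V_k)$ as a subcomplex, and cut it open along $\varphi(V_k)$. The new boundary is the double of $V$, which is $S^3\times S^q$. Glue in $G=B^4\times S^q$. We obtain a small complex $E$. It is homeomorphic to the smooth manifold obtained from $S^{m+1}$ by surgery on $e^k\times\mathrm{id}:V\times[-1,1]\to\R^{m+1}$.

In this smooth model, the parallel core at height $1$ bounds a disk in $G$ and a chain in $\R^m\times\{1\}$. The resulting $4$-cycle meets $\{0\}\times S^q$ once. So some class $u\in H^q(E)$ restricts to a generator of $H^q(G)$. The stable tangent bundle is trivial on $G$ and on its complement, with clutching class $w(e^k)$ along $S^3$. It is therefore pulled back from $S^4$ by the collapse $E\to B^4/\partial B^4$. A generator of $\pi_3(SO)$ gives $p_1=\pm2$ on $S^4$. For every such $u$, it follows that
\begin{equation}\label{eq:pontryagin}
\langle p_1\cup u,[E]\rangle=\pm2(2^k-1)\,w(e).
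\end{equation}

\emph{Step 3: a small cocycle.} In a small subdivision of a \emph{fixed} complex, every small integral coboundary has a small integral primitive. Indeed, the identity is joined to a simplicial approximation by a small homotopy. The resulting chain homotopy has small entries, and reduces the question to a fixed linear system.

Take a small cocycle $v$ generating $H^q(G)$ and extend it by zero. Then $\delta v$ is a coboundary of $(E,G)$, by Step~2. This pair has the same relative cochains as $(S^{m+1},\varphi(V_k))$, and both members of the latter pair are small subdivisions of fixed complexes. Choose a small primitive $b$ of $\delta v$ on $S^{m+1}$. The connecting map $H^q(\varphi(V_k))\to H^{q+1}(S^{m+1},\varphi(V_k))$ is injective, so $b$ restricts on $\varphi(V_k)$ to a coboundary $\delta b'$, with $b'$ small. Extend $b'$ by zero. Then $b-\delta b'$ is a relative cochain, and $u=v-(b-\delta b')$ is a small cocycle satisfying (\ref{eq:pontryagin}).

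\emph{Step 4: a small signature.} Fix $j\ge1$ such that $\nu=q+j$ is odd and at least $7$. The complex $E\times S^j$ has dimension $\nu+4$; give its simplices the standard metric. Represent $u\times[S^j]$ by a small cocycle. Map the $(\nu-1)$-skeleton to a point of $S^\nu$, and each $\nu$-simplex with the degree given by this cocycle. The Lipschitz constants are small.

By \cite[Theorem~B]{CDMW}, a null-homotopic $\Lambda$-Lipschitz map from a fixed complex to an odd sphere has an $O(\Lambda+1)$-Lipschitz null-homotopy. This extends our map over the $(\nu+1)$-simplices. Before each of the three remaining dimensions, compose with a fixed self-map of $S^\nu$ of degree $24$. It annihilates the first three stable stems, so the same theorem applies again. A logarithmic number of barycentric subdivisions now gives a small simplicial map $g:E\times S^j\to S^\nu$ with $g^*[S^\nu]=24^3\,u\times[S^j]$.

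By Thom's construction \cite[\S20]{MS}, the generic fiber of $g$ is a homology $4$-manifold with signature $\frac13\langle p_1\cup g^*[S^\nu],[E\times S^j]\rangle$. Here $p_1$ is the rational Pontryagin class of a polyhedral homology manifold. It is invariant under homeomorphisms, by Novikov's theorem in the form of \cite{CSW}, so it agrees with the class of the smooth model. By (\ref{eq:pontryagin}), the signature has absolute value at least $2^k-1$. On the other hand, it is bounded by the number of cells of the fiber, which is small. Hence $2^k\le Cp^c$, and $p=2^{\Omega(N)}$.

Finally, each layer of a network of size $s$ cuts each convex cell of $\Sigma_k$ into $O((s+1)^m)$ cells. After barycentric subdivision, $\log p=O(\log N+L\log(s+1))$. This gives the second assertion.
\end{proof}

\section{Conclusion}

For disks of bounded degree and dimension $m\ge6$, the three design choices are tied together. At latent dimension $m$, the necessary size has no computable bound. At latent dimension $m+1$, polynomial size always suffices, but networks of bounded depth may need exponential size. So the number of linear pieces that a manifold requires can be exponentially larger than the number of neurons.

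These results concern the existence of exact networks, and make no claim about training or the magnitude of the weights. We have not treated manifolds with nontrivial homology or unbounded degree. Other natural questions are whether the depth bound survives approximate reconstruction, and how many spare dimensions a shallow network needs.

\begin{thebibliography}{99}\small
\bibitem{Batson} J. Batson, C. G. Haaf, Y. Kahn, D. A. Roberts. Topological obstructions to autoencoding. arXiv:2102.08380.
\bibitem{Brown60} M. Brown. A proof of the generalized Schoenflies theorem. \emph{Bull. AMS} 66, 1960.
\bibitem{Brown62} M. Brown. Locally flat imbeddings of topological manifolds. \emph{Ann. of Math.} 75, 1962.
\bibitem{BM} H. Bruggesser, P. Mani. Shellable decompositions of cells and spheres. \emph{Math. Scand.} 29, 1971.
\bibitem{CSW} S. Cappell, J. Shaneson, S. Weinberger. Classes topologiques caract\'eristiques pour les actions de groupes sur les espaces singuliers. \emph{C. R. Acad. Sci. Paris} 313, 1991.
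\bibitem{CDMW} G. Chambers, D. Dotterrer, F. Manin, S. Weinberger. Quantitative null-cobordism. \emph{J. AMS} 31, 2018.
\bibitem{Cohen} M. M. Cohen. Simplicial structures and transverse cellularity. \emph{Ann. of Math.} 85, 1967.
\bibitem{EG} E. Ergen, M. Grillo. Topological expressivity of ReLU neural networks. arXiv:2310.11130.
\bibitem{FW} S. Ferry, S. Weinberger. Quantitative algebraic topology and Lipschitz homotopy. \emph{PNAS} 110, 2013.
\bibitem{FK} M. Freedman, V. Krushkal. Geometric complexity of embeddings in $\R^d$. \emph{GAFA} 24, 2014.
\bibitem{HP} A. Haefliger, V. Po\'enaru. La classification des immersions combinatoires. \emph{Publ. Math. IH\'ES} 23, 1964.
\bibitem{JR} K. Jansen, L. Rohwedder. On integer programming, discrepancy, and convolution. \emph{Math. Oper. Res.} 48, 2023.
\bibitem{Kervaire} M. Kervaire. Smooth homology spheres and their fundamental groups. \emph{Trans. AMS} 144, 1969.
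\bibitem{KS} R. Kirby, L. Siebenmann. \emph{Foundational Essays on Topological Manifolds, Smoothings, and Triangulations}. Princeton, 1977.
\bibitem{KvS} M. Kvalheim, E. Sontag. Why should autoencoders work? arXiv:2310.02250.
\bibitem{LLYG} N. Lei, Z. Luo, S.-T. Yau, D. X. Gu. Geometric understanding of deep learning. arXiv:1805.10451.
\bibitem{MW} F. Manin, S. Weinberger. Quantitative PL bordism. arXiv:2311.16389.
\bibitem{MTW} J. Matou\v{s}ek, M. Tancer, U. Wagner. Hardness of embedding simplicial complexes in $\R^d$. \emph{J. EMS} 13, 2011.
\bibitem{MS} J. Milnor, J. Stasheff. \emph{Characteristic Classes}. Princeton, 1974.
\bibitem{Montufar} G. Mont\'ufar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. \emph{NIPS}, 2014.
\bibitem{Munkres} J. Munkres. \emph{Elementary Differential Topology}. Princeton, 1966.
\bibitem{Nab} A. Nabutovsky. Non-recursive functions, knots ``with thick ropes'', and self-clenching ``thick'' hyperspheres. \emph{Comm. Pure Appl. Math.} 48, 1995.
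\bibitem{RS} C. Rourke, B. Sanderson. \emph{Introduction to Piecewise-Linear Topology}. Springer, 1972.
\bibitem{SCL} S. Schonsheck, J. Chen, R. Lai. Chart auto-encoders for manifold structured data. arXiv:1912.10094.
\bibitem{Schrijver} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Stallings} J. Stallings. Polyhedral homotopy-spheres. \emph{Bull. AMS} 66, 1960.
\bibitem{Telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{Zeeman} E. C. Zeeman. The generalised Poincar\'e conjecture. \emph{Bull. AMS} 67, 1961.
\end{thebibliography}

\end{document}
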